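# A short consistency proof for a nonlinear optimal control problem with uncertain parameters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Uncertain parameters; Numerical integration; Consistent approximation

## Abstract

This paper concerns a nonlinear optimal control problem whose cost is averaged over an uncertain parameter. Phelps, Gong, Royset, Walton, and Kaminer showed that, when the average is replaced by a quadrature rule that converges on continuous functions, pointwise accumulation points of optimal pairs of the discretized problems solve the original problem. We give a short, self-contained proof that compares two costs at a single node of each rule. It requires compact parameter and control sets, uniformly bounded trajectories, and jointly continuous data. The weights may have either sign, and no derivative, Lipschitz constant, or modulus of continuity is used. When the data are also differentiable with jointly continuous derivatives, the same comparison gives convergence of the costates and, with the classical Minimum Principle, the Hamiltonian minimization condition.

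## 1. Introduction

Optimal control problems with an averaged cost arise when one control must be chosen before a parameter of the model is known. In optimal search, for instance, the parameter determines the path of a target, and the cost is the probability of missing that target. Phelps, Gong, Royset, Walton, and Kaminer (2014) studied the following formulation.

**Problem B.** Among pairs $a=\{x,u\}$ with $x\in W_{1,\infty}([0,1];\mathbb R^{n_x})$ and $u\in L_\infty([0,1];\mathbb R^{n_u})$ that satisfy

$$x(t)=x_0+\int_0^t f(x(s),u(s))\,ds,\qquad g(u(t))\le 0,\qquad t\in[0,1], \tag{1}$$

minimize

$$J(a)=\int_\Omega\Big[F(x(1),\omega)+G\Big(\int_0^1 r(x(t),u(t),t,\omega)\,dt\Big)\Big]p(\omega)\,d\omega .$$

Here $p$ is a probability density on $\Omega\subset\mathbb R^{n_\omega}$, the function $r$ takes values in $\mathbb R^K$, and $F$ and $G$ are real valued.

Replacing the integral over $\Omega$ by a quadrature sum produces a standard optimal control problem. The main result of Phelps et al. (2014, Theorem 1) is that pointwise accumulation points of optimal pairs of these problems are optimal for Problem B. Their proof has four stages before the final comparison of costs:

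1. A Lipschitz estimate for $f$ shows that the limit is feasible.
2. A Lipschitz estimate for $r$ controls the running cost uniformly in $\omega$.
3. A uniform continuity argument passes through $G$ and $F$.
4. A quadrature limit for varying integrands, stated without proof in their Remark 1, identifies the limit of the optimal values.

Later work has mostly enlarged the class of problems. Walton, Kaminer, and Gong (2020) include state constraints. Walton, Kaminer, Gong, Clark, and Tsatsanifos (2021) treat costates for uncertain dynamics, again through Lipschitz conditions and uniform convergence. Sample averages are analyzed by epi-convergence in Phelps, Royset, and Gong (2016) and Aronna, Machado, and Sierra Fonseca (2026). Scagliotti (2023) proves $\Gamma$-convergence for control-affine ensembles, using the Arzelà–Ascoli theorem. Close to our argument is that of Fiedler and Scagliotti (2025) for discrete-time systems. They stress joint continuity in the control and the parameter, and exchange a varying integrand for a fixed one by means of moduli of continuity. These last four papers work with probability measures, whereas the theorem considered here permits negative weights.

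In this paper we replace the four stages by one application of bounded convergence and the choice of one node per rule. The difference between the discretized costs of two pairs is bounded by a constant times their difference at the worst node. The worst nodes have a convergent subsequence, and along it the difference vanishes. The quadrature limit is then needed only for two fixed integrands, where it is the hypothesis.

The tools are classical, and our contribution is the shorter proof. Following the worst point is the usual device for relating continuous convergence to uniform convergence on a compact set. Continuous convergence is used for integrals against varying positive measures by Langen (1981) and Serfozo (1982). The constant in the bound comes from a theorem of Pólya (1933), whose proof we include. The only outside results needed for the main theorem are thus the bounded convergence and Bolzano–Weierstrass theorems.

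Section 2 sets up the discretization, and Section 3 proves the main theorem. Section 4 recovers the two adjoint theorems of Phelps et al. (2014). Section 5 returns to optimal search.

## 2. Discretization of Problem B

We work under four assumptions, numbered as in Phelps et al. (2014).

**Assumption 1.** The control set $U=\{v: g(v)\le0\}$ is compact.

**Assumption 2.** Write $\mathcal A$ for the set of feasible pairs of Problem B. Some compact set $X$ contains $x(t)$ for all $\{x,u\}\in\mathcal A$ and all $t\in[0,1]$.

**Assumption 3.** The parameter set $\Omega$ is compact, and $f$, $r$, $F$, $G$, $p$ are continuous on $X\times U$, $X\times U\times[0,1]\times\Omega$, $X\times\Omega$, $\mathbb R^K$, $\Omega$, respectively.

This omits all differentiability and Lipschitz conditions of the original assumption. Phelps et al. describe the regularity of $F$ one variable at a time, but their proof uses joint continuity, in the form of an estimate valid for all $\omega$ at once. Example 1 below shows that their theorem would be false with only separate continuity.

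**Assumption 4.** The nodes $\omega_i^M\in\Omega$ and weights $\alpha_i^M\in\mathbb R$ are such that

$$Q_Mh:=\sum_{i=1}^M\alpha_i^M h(\omega_i^M)\longrightarrow\int_\Omega h(\omega)\,d\omega\qquad(M\to\infty)$$

for every continuous $h:\Omega\to\mathbb R$.

The next lemma is Pólya's bound, a case of the uniform boundedness principle. For nonnegative weights it is immediate, with $C=\sup_M Q_M1$. For signed weights we give the classical gliding hump proof, with the signs and constants of Sokal (2011).

**Lemma 1.** *Under Assumption 4 there is a constant $C$ with the following property. For every $M$ and every $h:\Omega\to\mathbb R$, some node $w$ of $Q_M$ satisfies $|Q_Mh|\le C|h(w)|$.*

**Proof.** Merge coincident nodes and put $C_M=\sum_i|\alpha_i^M|$. Taking a node where $|h|$ is largest, we need only show that $C_M$ is bounded.

If it is not, choose $M_1<M_2<\cdots$ with $C_{M_k}\ge4^k$. Let $e_k:\Omega\to[-1,1]$ be a continuous function equal, at each node of $Q_{M_k}$, to the sign of its weight. A sum of narrow tent functions will do. Successively replace $e_k$ by $-e_k$, if necessary, so that $Q_{M_k}e_k$ and $Q_{M_k}\sum_{j<k}3^{-j}e_j$ do not have opposite signs. The continuous function $e=\sum_j3^{-j}e_j$ then satisfies

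$$|Q_{M_k}e|\ge\Big(3^{-k}-\sum_{j>k}3^{-j}\Big)C_{M_k}\ge\frac12\Big(\frac43\Big)^k,$$

contradicting Assumption 4. $\square$

For $a=\{x,u\}\in\mathcal A$ and $\omega\in\Omega$, set

$$z(a,\omega)=\int_0^1r(x(t),u(t),t,\omega)\,dt,\qquad c(a,\omega)=\big[F(x(1),\omega)+G(z(a,\omega))\big]p(\omega). \tag{2}$$

Then $J(a)=\int_\Omega c(a,\omega)\,d\omega$, and the discretized problem reads as follows.

**Problem B$^M$.** Minimize $J^M(a)=Q_M\,c(a,\cdot)$ over $a\in\mathcal A$.

## 3. Consistency of Problem B$^M$

Convergence of pairs means convergence of the state and the control at every $t\in[0,1]$. We first let the pair and the parameter move together.

**Lemma 2.** *Let Assumptions 1–3 hold. If $a_k=\{x_k,u_k\}\in\mathcal A$ converges to $a=\{x,u\}$, and $w_k\to w$ in $\Omega$, then $a\in\mathcal A$, $z(a_k,w_k)\to z(a,w)$, and $c(a_k,w_k)\to c(a,w)$.*

**Proof.** The limit $\{x,u\}$ is measurable with values in $X\times U$. The functions $f$ and $r$ are continuous on compact sets, so bounded convergence applies to the integrals in (1) and (2). The first limit shows that $a$ satisfies (1), with $x\in W_{1,\infty}$ because $f$ is bounded. The second gives the convergence of $z$. That of $c$ follows from the continuity of $F$, $G$, and $p$. $\square$

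Taking $a_k=a$ shows that $c(a,\cdot)$ is continuous. Hence Assumption 4 gives

$$J^M(a)\to J(a)\qquad\text{for each fixed }a\in\mathcal A. \tag{3}$$

**Theorem 1.** *Let Assumptions 1–4 hold and let $V\subset\mathbb N$ be infinite. If $a_M$ is optimal for Problem B$^M$ for each $M\in V$, and $a_M\to a_\infty$ along $V$, then $a_\infty$ is optimal for Problem B.*

**Proof.** By Lemma 2, $a_\infty\in\mathcal A$. Lemma 1, applied to $c(a_\infty,\cdot)-c(a_M,\cdot)$, gives a node $w_M$ with

$$J^M(a_\infty)-J^M(a_M)\le\delta_M:=C\,|c(a_\infty,w_M)-c(a_M,w_M)|.$$

Since $\Omega$ is compact, we may shrink $V$ so that $w_M\to w\in\Omega$. By Lemma 2, both terms inside the absolute value tend to $c(a_\infty,w)$, so $\delta_M\to0$. For any $a\in\mathcal A$, the optimality of $a_M$ yields

$$J^M(a_\infty)\le J^M(a_M)+\delta_M\le J^M(a)+\delta_M .$$

The pairs at the two ends do not depend on $M$, so (3) gives $J(a_\infty)\le J(a)$. $\square$

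**Remark 1.** The theorem also holds for feasible pairs $a_M$ that are optimal only to within $\varepsilon_M\to0$. It suffices to add $\varepsilon_M$ to the right-hand side of the last display.

The following example justifies our reading of the hypothesis on $F$.

**Example 1.** Take $\Omega=U=X=[0,1]$, $p=1$, $\dot x=u$, $x_0=0$, $r=0$, and $G=0$, with nodes $i/M$ and weights $1/M$. Let $\phi:\mathbb R\to[0,1]$ be smooth and zero outside $(0,1)$, with $\phi(1/2)=1$. Define

$$F(y,\omega)=-y^{-2}\phi(\omega/y)\quad(y>0),\qquad F(y,\omega)=0\quad(y\le0).$$

We have $F(\cdot,0)=0$, and $F(y,\omega)=0$ for $y\le\omega$. Hence $F$ and $\partial F/\partial y$ are smooth in each variable separately.

The costs depend only on $y=x(1)\in[0,1]$, and $J^M$ is continuous in $y$, so it has a minimizer $y_M$. For $M\ge2$, the first node shows that $J^M\le-M/4$ at $y=2/M$. Also $J^M=0$ at $y=0$, and $J^M\ge-y^{-2}$ for $y>0$. Therefore $0<y_M\le2/\sqrt M$, and the optimal pairs $x_M(t)=y_Mt$, $u_M(t)=y_M$ converge to the zero pair. That pair has $J=0$. It is not optimal, because every pair with $y>0$ has $J=-y^{-1}\int_0^1\phi<0$.

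## 4. Convergence of the adjoint variables

We now apply the same comparison to Theorems 2 and 3 of Phelps et al. (2014). Their statements involve derivatives, so we add the following condition. The Lipschitz condition on $r_x$ in that paper is not needed.

**Assumption 5.** The data $f$, $r$, $G$ are continuously differentiable, each $F(\cdot,\omega)$ is continuously differentiable near $X$, and $\nabla_xF$ is continuous on $X\times\Omega$.

Let $a_M=\{x_M,u_M\}$, $M\in V\cup\{\infty\}$, be as in Theorem 1. All limits below are along $V$ unless a subsequence is specified. Write $Q_\infty h=\int_\Omega h(\omega)\,d\omega$. For $M\in V\cup\{\infty\}$, define

$$\gamma_M(\omega)=\nabla G(z(a_M,\omega))\,p(\omega),\qquad H_M(x,\lambda,v,t)=\lambda^Tf(x,v)+Q_M\big[r(x,v,t,\cdot)^T\gamma_M\big].$$

The costate $\lambda_M$ is the absolutely continuous solution of the linear problem

$$-\dot\lambda_M=A_M\lambda_M+b_M,\qquad\lambda_M(1)=Q_M\big[\nabla_xF(x_M(1),\cdot)\,p\big], \tag{4}$$

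where

$$A_M(t)=f_x(x_M(t),u_M(t))^T,\qquad b_M(t)=Q_M\big[r_x(x_M(t),u_M(t),t,\cdot)^T\gamma_M\big].$$

These are the Hamiltonians and costates of Phelps et al. (2014, Eqs. (10)–(12) and (14)–(16)). The coefficients $A_M$ and $b_M$ are measurable. By compactness, the bound $\|z\|\le\max\|r\|$, and Lemma 1, they are bounded uniformly in $M$ and $t$. In particular, (4) has exactly one solution.

**Lemma 3.** *Let $\Omega$ be compact and let Assumption 4 hold. Let $h_M:\Omega\to\mathbb R$, $M\in V\cup\{\infty\}$, with $h_\infty$ continuous. Suppose that $h_M(w_M)\to h_\infty(w)$ along every subsequence of $V$ and every choice of points $w_M\to w$ in $\Omega$ along it. Then $Q_Mh_M\to Q_\infty h_\infty$.*

**Proof.** Lemma 1 gives nodes $w_M$ with $|Q_Mh_M-Q_Mh_\infty|\le C|h_M(w_M)-h_\infty(w_M)|$. Every subsequence has a further subsequence on which $w_M$ converges, and there the right-hand side tends to zero. It therefore tends to zero along $V$. Finally, $Q_Mh_\infty\to Q_\infty h_\infty$ by Assumption 4. $\square$

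**Theorem 2.** *Under the hypotheses of Theorem 1 and Assumption 5, $\lambda_M\to\lambda_\infty$ uniformly on $[0,1]$. Moreover, for every $t\in[0,1]$ and every sequence $v_M\to v_\infty$ in $U$,*

$$H_M(x_M(t),\lambda_M(t),v_M,t)\to H_\infty(x_\infty(t),\lambda_\infty(t),v_\infty,t). \tag{5}$$

**Proof.** By Lemma 2, $\gamma_\infty$ is continuous, and $\gamma_M(w_M)\to\gamma_\infty(w)$ along any subsequence on which $w_M\to w$. Lemma 3, applied to each component, therefore gives $b_M(t)\to b_\infty(t)$ for every $t$. It also gives $\lambda_M(1)\to\lambda_\infty(1)$.

The difference $d_M=\lambda_M-\lambda_\infty$ satisfies

$$-\dot d_M=A_Md_M+\rho_M,\qquad\rho_M=(A_M-A_\infty)\lambda_\infty+b_M-b_\infty .$$

The functions $\rho_M$ are uniformly bounded and tend to zero pointwise. With $L=\sup_{M,t}\|A_M(t)\|$, Gronwall's inequality and bounded convergence give

$$\max_t\|d_M(t)\|\le e^L\Big(\|d_M(1)\|+\int_0^1\|\rho_M(t)\|\,dt\Big)\to0 .$$

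Now (5) follows from the continuity of $f$ and Lemma 3 with $h_M=r(x_M(t),v_M,t,\cdot)^T\gamma_M$. $\square$

The last step is that of Phelps et al. (2014), who pass to the limit in the Pontryagin Minimum Principle for Problem B$^M$. We use the principle in its free-endpoint form (see Bressan & Piccoli, 2007, chap. 6).

**Minimum Principle.** *Let $\Phi$ be $C^1$ and $U$ compact. Suppose that a measurable control $u$, with trajectory $\xi$, minimizes $\psi(\xi(1))$ subject to $\dot\xi=\Phi(\xi,u,t)$, $u(t)\in U$, and a fixed initial state, where $\psi$ is $C^1$ near $\xi(1)$. Let $\eta$ solve $-\dot\eta=\Phi_\xi(\xi,u,t)^T\eta$ with $\eta(1)=\nabla\psi(\xi(1))$. Then, for almost every $t$, $u(t)$ minimizes $\eta(t)^T\Phi(\xi(t),\cdot,t)$ over $U$.*

**Theorem 3.** *Under the hypotheses of Theorem 2, for almost every $t\in[0,1]$,*

$$u_\infty(t)\in\arg\min_{v\in U}H_\infty(x_\infty(t),\lambda_\infty(t),v,t).$$

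**Proof.** For $M\in V$, adjoin states $\zeta_i\in\mathbb R^K$ with $\dot\zeta_i=r(x,u,t,\omega_i^M)$ and $\zeta_i(0)=0$, so that $J^M$ becomes an end cost. The costate of $\zeta_i$ is the constant $\alpha_i^M\gamma_M(\omega_i^M)$. The costate of $x$ is then $\lambda_M$, and the Hamiltonian is $H_M$. Since $V$ is countable, the Minimum Principle gives a single null set of times outside which

$$H_M(x_M(t),\lambda_M(t),u_M(t),t)\le H_M(x_M(t),\lambda_M(t),v,t)\qquad\text{for all }M\in V,\ v\in U.$$

Apply (5) to both sides. $\square$

## 5. Application to optimal search

In the search model of Phelps et al. (2014), a target follows the path $y(t,\omega)$ and is detected at the rate $\tilde r(x,y)$. The probability of missing it is the cost of Problem B with

$$F=0,\qquad G(z)=e^{-z},\qquad r(x,u,t,\omega)=\tilde r(x,y(t,\omega)).$$

Their searcher has constant speed and a turning rate in a compact interval, so Assumptions 1 and 2 hold. If $\Omega$ is compact and $p$, $y$, and $\tilde r$ are continuous, Theorem 1 applies to every rule that satisfies Assumption 4. This includes targets that turn abruptly at waypoints, and sensors of finite range $R$ with rate $\beta\max\{0,1-d/R\}$ at distance $d$. Such data are generally not $C^1$, so they lie outside the original hypotheses, and also outside those of Section 4.

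## 6. Conclusions

The consistency theorem of Phelps et al. (2014) follows from bounded convergence along one convergent sequence of quadrature nodes. The proof uses only compactness, joint continuity of the data, and convergence of the quadrature rule, and it permits signed weights. Under Assumption 5, the same comparison and one Gronwall estimate give uniform convergence of the costates. As in the original theorem, the existence of an accumulation point is a hypothesis.
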